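# Safe Probability Bounding: The Losses Protected by Box-Constrained Softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping a binary prediction to an interval that contains the true probability cannot hurt any decision maker. Probability bounding (PB), introduced by Atarashi, Oyama, Arai, and Kashima, extends clipping to $K$ classes through the box-constrained softmax. We ask which decision makers keep this guarantee, and we give a complete answer without smoothness assumptions. For $K\ge3$, the protected problems are exactly the nonnegative combinations of **cross-entropy** and **ranking problems**. No redesign avoids this restriction: a bounding rule that protects a smooth separable score, such as cross-entropy or the Brier score, protects only combinations of that score with ranking problems. In contrast, an upper bound alone protects an infinite-dimensional family, as does a lower bound alone, and we determine both families. Finally, we introduce **cumulative bounding**, the unique rule that protects top-$m$ prediction with abstention for all $m$. With valid bounds, it never increases any top-$m$ calibration error.

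## 1 Introduction

The probabilities produced by a classifier often serve several purposes. One user places bets, another ranks labels, and a third decides whether to consult an expert. A post-hoc calibrator is usually fitted to a single loss, but all of these users receive its output.

Atarashi et al. [1] proposed PB, which calibrates a model by forcing every output probability into an interval $[a,b]$. For two classes, they proved a guarantee that does not depend on the user. If the model is uniformly too extreme near $0$ and $1$, then mild bounds increase neither the calibration error nor the risk under any strictly proper convex loss. The reason is that clipping moves the prediction toward the truth.

However, their experiments have between 20 and 1,000 classes. There, enforcing a bound on one label also changes the probabilities of the others. We therefore ask:

> *If the true probabilities satisfy the bounds, for which users is it always safe to enforce them?*

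Two such users already appear in [1]: Kelly bettors [2] motivate the method, and PB is shown to preserve the order of the labels. We prove that betting and ranking generate all the protected problems.

Our contributions are as follows:

- We characterize the decision problems protected by PB for every $K\ge3$ (Theorem 1).
- We extend the characterization to every bounding rule that protects a separable score, including discontinuous rules (Theorem 2).
- We show that one-sided PB is coordinatewise clipping in stick-breaking coordinates, and we characterize the problems it protects (Proposition 3 and Theorem 4).
- We introduce cumulative bounding, characterize it and the problems it protects, and compute its effect on calibration error (Theorem 5 and Proposition 6).

**Notation.** Let $\Delta$ be the probability simplex in $\mathbb R^K$, let $\Delta^\circ$ be its relative interior, and let $H$ be the Shannon entropy. A *chamber* is the set of $p\in\Delta^\circ$ whose coordinates have a given strict order. The standard chamber is $\mathcal O=\{p\in\Delta^\circ: p_1>\dots>p_K\}$. We write $P_m(p)$ for the sum of the $m$ largest coordinates of $p$, and $w_j=e_j-e_{j+1}$ for the difference of consecutive unit vectors.

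## 2 Problem Setting

**Bounding rules.** For $0\le a<1/K<b\le1$, define the box
$$C_{a,b}=\{q\in\Delta: a\le q_i\le b\text{ for all }i\}.$$
We call $a$ the *floor* and $b$ the *cap*. A *bounding rule* $R$ assigns to each box $C$ a map $R_C:\Delta^\circ\to C\cap\Delta^\circ$. PB applies the box-constrained softmax to the logits $\log p$, which gives
$$\mathrm{PB}_{a,b}(p)_i=\operatorname{clip}(\lambda p_i,a,b),$$
with $\lambda>0$ chosen so that the coordinates sum to one [1].

**Decision problems.** An action is identified with its loss vector $u\in\mathbb R^K$, and a user who receives $p$ minimizes $p^\top u$. We describe the problem by its *Bayes risk* $B(p)=\inf_u p^\top u$, which may be any finite concave function on $\Delta^\circ$. Allowing mixtures and limits of actions, the optimal actions at $p$ form the set
$$\partial B(p)=\{u: p^\top u=B(p),\ q^\top u\ge B(q)\text{ for all }q\in\Delta^\circ\}.$$
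If the label has distribution $q$, the loss from acting on $p$ is
$$L_B(q,p)=\min_{u\in\partial B(p)}q^\top u.$$
The optimal action is unique for almost every $p$. Proper losses are a special case. For example, $B=H$ gives cross-entropy, and $B(p)=1-\|p\|_2^2$ gives the Brier score.

**Definition.** A rule $R$ **protects** $B$ if, for every box $C$ and almost every $p\in\Delta^\circ$,
$$L_B(q,R_C(p))\le L_B(q,p)\quad\text{for all }q\in C.\tag{1}$$

Here $p$ represents the model output $f(X)$, and $q$ represents the conditional distribution of $Y$ given $f(X)$. We call the bounds *valid* when this distribution lies in $C$ almost surely.

The definition resolves ties in the user's favor, so a failure of protection cannot be blamed on tie-breaking. It means that, for some valid bounds, *every* optimal action after bounding is strictly worse than the unique optimal action before it. For continuous rules such as PB, (1) extends to all $p$ (Lemma 7).

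## 3 Losses Protected by Probability Bounding

When $K=2$, PB protects every $B$. We assume $K\ge3$ from now on. All proofs are in Appendix A.

**A failure of the binary guarantee.** Let
$$q=(0.9,\,0.05,\,0.05),\qquad p(t)=\bigl(\tfrac34(1-t),\,\tfrac14(1-t),\,t\bigr).$$
For $0<t<a\le0.05$, the floor $a$ is valid and $\mathrm{PB}_{a,1}(p(t))=p(a)$. The excess Brier risk is
$$\|p(t)-q\|_2^2=0.065+0.025t+1.625t^2,$$
and the top-label calibration error is $0.15+0.75t$. PB increases both, however small the floor is.

**Ranking problems.** Let $F$ be a supermodular function on subsets of $[K]$ with $F(\emptyset)=0$. The user orders the labels and pays $F(S\cup\{y\})-F(S)$, where $S$ is the set of labels placed above the true label $y$. Supermodularity says that this cost is nondecreasing in $S$. We denote the Bayes risk by $\rho_F$.

Sorting $p$ is optimal, and $\rho_F$ is the Lovász extension of $F$. The functions $\rho_F$ are exactly the concave functions that are linear on each chamber [3]. For example, $F(S)=(|S|-m)_+$ gives the top-$m$ error. An additive $F$ gives a loss that depends only on $y$.

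**Theorem 1.** *PB protects $B$ if and only if*
$$B=cH+\rho_F$$
*for some $c\ge0$ and some supermodular $F$.*

*Moreover, let $0<\varepsilon<1/2$, and suppose only that PB satisfies (1) for the boxes $C_{a,1}$ with $a<\varepsilon$ and $C_{0,b}$ with $b>1-\varepsilon$. Then, on the part of each chamber where $\max_i p_i>1-\varepsilon$, the function $B$ is a multiple of $H$ plus a linear function.*

**Remark.** A continuous proper loss has a differentiable Bayes risk, which forces $\rho_F$ to be linear. Thus the only protected continuous proper losses are $\ell(y,p)=-c\log p_y+d_y$. The second part of the theorem shows that this rigidity is already present for confident predictions and arbitrarily mild bounds.

### 3.1 Extension to Arbitrary Bounding Rules

One might try to protect more users by changing the regularizer in PB, or by abandoning projections altogether.

A *separable score* has Bayes risk $G(p)=-\sum_i\omega(p_i)$, where $\omega\in C^\infty((0,1))$ and $\omega''>0$. Examples include cross-entropy and the Brier and Tsallis scores. Let $\Pi^G_C$ be the Bregman projection onto $C$ for the divergence
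$$D(q,p)=L_G(q,p)-G(q),$$
taken in the first argument. In particular, $\Pi^H=\mathrm{PB}$.

**Theorem 2.** *For a separable score $G$ and any Bayes risk $B$, the following are equivalent:*

1. *Some bounding rule protects both $G$ and $B$.*
2. *The rule $\Pi^G$ protects $B$.*
3. *$B=cG+\rho_F$ for some $c\ge0$ and some supermodular $F$.*

Consequently, PB protects the largest possible family among all rules that protect cross-entropy. No rule protects both cross-entropy and the Brier score.

### 3.2 One-Sided Bounds

The rigidity comes from the interaction of the two bounds. To see this, fix an order of the labels and define
$$T_m(p)=\sum_{i\ge m}p_i,\qquad h_m(p)=\frac{p_m}{T_m(p)}\qquad(1\le m<K).$$
The *stick-breaking coordinate* $h_m$ is the probability of label $m$ given that the earlier labels are wrong.

**Proposition 3.** *If $p_1\ge\dots\ge p_K$, then*
$$h_m(\mathrm{PB}_{0,b}(p))=\min\{h_m(p),\beta_m\},\qquad 
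\beta_m=\begin{cases}\dfrac{b}{1-(m-1)b},&mb<1,\\[2mm]1,&mb\ge1.\end{cases}$$
*If $p_1\le\dots\le p_K$, then*
$$h_m(\mathrm{PB}_{a,1}(p))=\max\{h_m(p),\alpha_m\},\qquad\alpha_m=\frac{a}{1-(m-1)a}.$$

A one-sided bound therefore performs $K-1$ separate binary clippings.

**Theorem 4.** *PB satisfies (1) for all boxes $C_{0,b}$ if and only if, on each chamber,*
$$B(p)=\sum_{m=1}^{K-1}T_m(p)\,\phi_m(h_m(p)),\tag{2}$$
*where the labels are listed in decreasing order and the $\phi_m$ are concave functions that may depend on the chamber. The same statement holds for the boxes $C_{a,1}$ with the labels listed in increasing order.*

Caps thus protect users who score the questions "Is the first label correct? If not, is the second?" with separate binary losses. These include users of Chow's reject rule [4], whom floors can harm.

## 4 Cumulative Bounding

Consider a user who either predicts a set of $m$ labels, paying $1$ if it misses $Y$, or abstains at cost $1-t$. The Bayes risk is
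$$B_{m,t}(p)=\min\{1-P_m(p),\,1-t\}.$$
For $m/K<t<1$, Theorem 2 shows that no rule protects this user together with a separable score. Nevertheless, a single rule protects all such users.

**Definition of the rule.** Let
$$\gamma_m=\min\{mb,\,1-(K-m)a\}\qquad(0\le m\le K).$$
This is the largest mass that a distribution in $C_{a,b}$ can assign to $m$ labels. **Cumulative bounding** (CB) sorts $p$ in decreasing order, breaking ties in a fixed way, and sets
$$r_m=\min\{P_m(p),\gamma_m\}-\min\{P_{m-1}(p),\gamma_{m-1}\}.$$
It then restores the original order of the labels. CB has the same two parameters as PB, takes $O(K\log K)$ time, and agrees with PB when $K=2$.

**Theorem 5.** *CB is a bounding rule. It protects $B$ if and only if, on each chamber,*
$$B(p)=\sum_{m=1}^{K-1}\phi_m(P_m(p))\tag{3}$$
*for concave functions $\phi_m$ that may depend on the chamber. Moreover, every rule that protects all $B_{m,t}$, for $1\le m<K$ and $0\le t<1$, agrees with CB almost everywhere for each box.*

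**Remark.** The family (3) is infinite-dimensional. It includes strictly proper losses, such as the one with Bayes risk $\sum_m(1-P_m^2)$. Hence Theorem 2 does not extend to arbitrary strictly proper losses. The problems protected by both PB and CB are exactly the ranking problems.

**Calibration error analysis.** Let $Z_m$ indicate that $Y$ is among the top $m$ labels of $f(X)$. Define
$$\hat P_m=P_m(f(X)),\qquad Q_m=\mathbb E[Z_m\mid\hat P_m],\qquad \mathrm{TCE}_m(f)=\mathbb E|\hat P_m-Q_m|.$$
For $m=1$, this is the top-label calibration error used in [1]. Let $f_{\mathrm{CB}}$ be $f$ followed by CB, with ties resolved by the original ranking.

**Proposition 6.** *If $Q_m\le\gamma_m$ almost surely on $\{\hat P_m\ge\gamma_m\}$, then*
$$\mathrm{TCE}_m(f_{\mathrm{CB}})=\mathrm{TCE}_m(f)-\mathbb E(\hat P_m-\gamma_m)_+.$$
*With valid bounds, this holds for every $m$.*

The hypothesis also holds under uniform overconfidence: if $Q_m\le\hat P_m-\varepsilon$ on $\{\hat P_m\ge b_0\}$, it suffices that $\gamma_m\ge\max\{b_0,1-\varepsilon\}$. This gives a counterpart of the binary calibration guarantee of [1] for any number of classes.

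## 5 Related Work

### 5.1 Improving Predictions by Projection

A Bregman projection onto a convex set containing the truth cannot increase its own loss [5, 6]. This principle underlies the self-improvement mechanisms of Mohri et al. [7] and the label-free calibration method of Kong et al. [8]. The dependence of the improving forecast on the loss is known in epistemology as Bronfman's objection [9].

Closest to our work, Mohri et al. [7] prove impossibility and rigidity results for mechanisms that must improve whole families of Bregman divergences. For boxes, Theorem 2 assumes improvement for just one separable score and determines every decision problem that can be improved with it, including nonsmooth problems.

### 5.2 Differences between Two and Three Classes

Relative entropy has been characterized through axioms on projections [10], data processing [11], and sufficiency [12]. The continuous case of Theorem 1 belongs to this tradition. Our hypothesis is restricted to bounds shared by all labels, which is why the ranking terms and the one-sided families appear.

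Whitmeyer [13] studies belief distortions under which more information always helps. Clipping is possible with two states, whereas with three or more the distortion must be constant or the identity on the interior. That result requires a guarantee for all decision problems, while we determine the problems for which a guarantee survives.

### 5.3 Cumulative Probabilities

Sums of the largest probabilities are used for calibration by Panchenko et al. [14] and by Arad and Rosset [15]. The minimum of two sequences of partial sums is the meet in the majorization lattice [16]. CB applies this known operation to $p$ and a vertex of the box. Our contribution is its characterization as a bounding rule.

## 6 Conclusion

We determined the decision problems protected by PB, by its one-sided versions, and by CB. With three or more classes, the choice of a bounding rule determines which users receive a guarantee: PB serves bettors and rankers, while CB serves rankers and users who abstain. These are population guarantees for valid bounds. We have not evaluated CB empirically or analyzed the estimation of its bounds.

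## A Proofs

### A.1 Preliminary

We use standard facts about concave functions [17, §§10, 23–25]. The function $B$ is locally Lipschitz, and its restriction to any affine subspace is differentiable almost everywhere. The map $\partial B$ is locally bounded and has a closed graph, so $L_B(q,\cdot)$ is lower semicontinuous. If the coordinates of $w$ sum to zero, the one-sided derivative of $B$ along $w$ is $\min_{u\in\partial B(p)}w^\top u$. All second derivatives of $B$ below are distributional.

**Lemma 7.** *Given $p\in\Delta^\circ$, $q\in\Delta$, and a null set, there are points $p^k\to p$ outside that set with $L_B(q,p^k)\to L_B(q,p)$. If $p$ and $q$ lie in the closure of one chamber, the $p^k$ can be chosen in that chamber.*

*Proof.* Put $p_t=p+t(q-p)$ and $\psi(t)=B(p_t)$. If $\psi$ is differentiable at $t\in(0,1)$, then every $u\in\partial B(p_t)$ satisfies
$$q^\top u=\psi(t)+(1-t)\psi'(t).$$
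Hence $L_B(q,\cdot)$ is continuous at $p_t$. As $t\downarrow0$ through such values, the right side tends to $\psi(0)+\psi'(0+)=L_B(q,p)$. Small perturbations of these points give the required sequence. ∎

By Lemma 7 and lower semicontinuity, a continuous map $R_C$ that satisfies (1) almost everywhere satisfies it everywhere.

The next lemma turns protection into a conservation law.

**Lemma 8.** *Let $r:[0,1]\to\Delta^\circ$ be continuous and piecewise smooth. Let the coordinates of $w$ sum to zero, and let $\eta>0$. Suppose that, for $t<t'$, both points $q=r(t')\pm\eta w$ lie in $\Delta$ and satisfy*
$$L_B(q,r(t'))\le L_B(q,r(t)).$$
*Then $w^\top\partial B(r(0))\subseteq w^\top\partial B(r(1))$.*

*Proof.* It suffices to treat one smooth piece. Take points $r^0,\dots,r^N$ on it at equally spaced parameters, and let $u^n\in\partial B(r^n)$ minimize $w^\top u$. For $q=r^{n+1}+\eta w$,
$$q^\top u^{n+1}=L_B(q,r^{n+1})\le L_B(q,r^n)\le q^\top u^n.$$
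Since $(r^n)^\top(u^n-u^{n+1})\le0$, this gives
$$\eta\,w^\top(u^{n+1}-u^n)\le(r^{n+1}-r^n)^\top(u^n-u^{n+1}).$$
Sum over $n$ and apply summation by parts on the right. The $u^n$ are bounded, and the first and second differences of $r^n$ are $O(N^{-1})$ and $O(N^{-2})$. The sum on the right is therefore $O(N^{-1})$. Letting $N\to\infty$ shows that the lower endpoint of the interval $w^\top\partial B$ does not increase. Replacing $w$ by $-w$ completes the proof. ∎

**Separable projections.** Write $\theta(p)=(\omega'(p_i))_i$. Let $\xi$ be the inverse of $\omega'$, extended by $0$ and $1$ outside the range of $\omega'$. The projection $r=\Pi^G_{C_{a,b}}(p)$ is given by
$$r_i=\operatorname{clip}\bigl(\xi(\theta_i(p)+\lambda),a,b\bigr),\tag{4}$$
where $\lambda$ makes the sum one. This point is uniquely determined and continuous in $p$. It is positive, because we can take $\lambda\ge0$ when $a=0$. Also, $p_i\ge p_j$ implies $r_i\ge r_j$.

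The quantity $\theta_i(r)-\theta_i(p)-\lambda$ is positive only if $r_i=a$, and negative only if $r_i=b$. Thus, for $q\in C_{a,b}$, the last term in the three-point identity
$$D(q,p)=D(q,r)+D(r,p)+(q-r)^\top(\theta(r)-\theta(p))\tag{5}$$
is nonnegative. This verifies (4) and shows that $\Pi^G$ protects $G$.

**Cap and floor paths.** For nonuniform $p$, the *cap path* is $r(b)=\Pi^G_{C_{0,b}}(p)$, with $b$ decreasing from $\max_i p_i$ toward $1/K$. By (4),
$$\theta_i(r(b))=\min\{\theta_i(p),\tau\}+\lambda,\qquad\tau=\omega'(b)-\lambda.\tag{6}$$
Along the path, $\lambda$ increases and $\tau$ decreases continuously from $\max_i\theta_i(p)$ toward $\min_i\theta_i(p)$. The capped set changes finitely often, so the implicit function theorem makes the path piecewise smooth. Equation (6) also gives
$$\Pi^G_{C_{0,b'}}(r(b))=r(b')\qquad(b'\le b).\tag{7}$$
The *floor path* has the corresponding properties. There $a$ increases from $\min_i p_i$, the minimum in (6) becomes a maximum, and $\lambda\le0$.

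### A.2 Proof of Theorems 1 and 2

We first reduce arbitrary rules to projections by tightening a bound in small steps. This idea is adapted from Moreau's catching-up scheme [18].

**Lemma 9.** *If some rule $R$ protects $G$ and $B$, then $\Pi^G$ satisfies (1) for $B$ on every box $C_{0,b}$ and $C_{a,1}$.*

*Proof.* Fix $p$, a cap $b_*<b_0=\max_i p_i$, and $q\in C_{0,b_*}$. Put
$$\delta=(b_0-b_*)/N,\qquad b_n=b_0-n\delta,\qquad C_n=C_{0,b_n},\qquad r^n=r(b_n).$$
Each summand of $D(r,z)$ increases as $z_i$ moves away from $r_i$. Hence there are $\kappa>0$ and a compact convex set $\mathcal N\subset\Delta^\circ$ that contains every $z$ with $D(r(b),z)<\kappa$ for some $b\in[b_*,b_0]$. On $\mathcal N$, the divergence is comparable to squared Euclidean distance.

*One-step estimate.* We claim that, for a constant $M$ independent of $n$ and $N$,
$$D(r^n,z)\le(1+M\delta)D(r^{n-1},z)+M\delta^2\qquad(z\in\mathcal N\cap C_{n-1}).\tag{8}$$
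Put $e=r^{n-1}-z$. Since $r^n-r^{n-1}=O(\delta)$, the three-point identity and Taylor expansion at $r^{n-1}$ give
$$D(r^n,z)=D(r^{n-1},z)+e^\top\bigl(\theta(r^n)-\theta(r^{n-1})\bigr)+O(\delta\|e\|^2+\delta^2).$$
By (6) and (7), the difference $\theta(r^n)-\theta(r^{n-1})$ equals $\lambda\mathbf1-\nu$, where $\nu\ge0$ is supported on the coordinates with $r^n_i=b_n$. At least one coordinate is uncapped, so $\lambda$ and $\nu$ are $O(\delta)$. On the support of $\nu$,
$$-e_i\le b_{n-1}-r_i^{n-1}=O(\delta).$$
Since $e^\top\mathbf1=0$, the middle term is at most $O(\delta^2)$. This proves (8).

*Iteration.* Take $N$ so large that $\delta\exp(M)<\kappa$. Starting from $z^0=p$, we construct $z^n\in\mathcal N\cap C_n$ with
$$D(r^n,z^n)\le\delta\bigl((1+M\delta)^n-1\bigr),\qquad L_B(q,z^n)\le L_B(q,p).\tag{9}$$
Given $z^{n-1}$, apply Lemma 7 to obtain $p^k\to z^{n-1}$ with $L_B(q,p^k)\to L_B(q,z^{n-1})$. Choose these points outside the null sets where $R_{C_n}$ fails (1) for $G$ or $B$. Since $r^n,q\in C_n$,
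$$D(r^n,R_{C_n}(p^k))\le D(r^n,p^k),\qquad L_B(q,R_{C_n}(p^k))\le L_B(q,p^k).$$
By (8), $D(r^n,z^{n-1})\le\delta((1+M\delta)^n-1)<\kappa$. Thus $R_{C_n}(p^k)$ eventually lies in $\mathcal N$, and any limit point $z^n$ satisfies (9).

As $N\to\infty$, (9) gives $z^N\to r(b_*)$. Lower semicontinuity yields $L_B(q,r(b_*))\le L_B(q,p)$.

For floors, use $a_n=\min_i p_i+n\delta$. The difference of the $\theta$ vectors is now $\lambda\mathbf1+\nu$, and $e_i\le r_i^{n-1}-a_{n-1}=O(\delta)$ on the support of $\nu$. The rest is unchanged. ∎

We next derive differential equations for $B$. On $\mathcal O$, use the affine coordinates $P_1,\dots,P_{K-1}$ and set
$$g_j=\frac{\partial B}{\partial P_j}=\partial_{w_j}B,\qquad s_j=-\frac{\partial G}{\partial P_j}=\theta_j(p)-\theta_{j+1}(p).$$
The matrix $A=(\partial s_j/\partial P_k)$ is the Hessian of $-G$. It is positive definite and tridiagonal, with
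$$A_{j,j+1}=A_{j+1,j}=-\omega''(p_{j+1})\ne0.$$
In particular, $s=(s_1,\dots,s_{K-1})$ is a smooth coordinate system. Let $J_{jm}=\partial g_j/\partial s_m$.

**Lemma 10.** *If $\Pi^G$ satisfies (1) for all caps, then $J_{jm}=0$ for $j>m$. If it satisfies (1) for all floors, then $J_{jm}=0$ for $j<m$.*

*Proof.* Fix $p\in\mathcal O$ and $j>m$. Stop the cap path at a value $b_*$ for which $\theta_{m+1}(p)<\tau<\theta_m(p)$. Along this part of the path,
$$r_m>r_{m+1}>\dots>r_K>0.$$
Hence $r(b)\pm\eta w_j\in C_{0,b}$ for some fixed $\eta>0$. By (7) and Lemma 8,
$$w_j^\top\partial B(p)\subseteq w_j^\top\partial B(r(b_*)).\tag{10}$$

The same argument applies to all nearby $p$, with the same $b_*$. Their endpoints lie in the affine subspace $\{r_1=\dots=r_m=b_*\}$, on which $s_{m+1},\dots,s_{K-1}$ are smooth coordinates. By (6), these coordinates have the same values at $p$ and at its endpoint.

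The restriction of $B$ to this subspace is differentiable almost everywhere. By Fubini's theorem, the right side of (10) is therefore a single number for almost every nearby $p$. Thus $g_j$ locally agrees almost everywhere with a function of $s_{m+1},\dots,s_{K-1}$, and $J_{jm}=0$.

For $j<m$, stop the floor path at $\theta_{m+1}(p)<\tau<\theta_m(p)$. Exactly the coordinates $m+1,\dots,K$ are floored, and $r_1>\dots>r_m>r_{m+1}$ along the path. The endpoint is determined by $s_1,\dots,s_{m-1}$, so the same argument applies. ∎

**Lemma 11.** *Suppose that, on a connected open subset of $\mathcal O$, the matrix $J$ is lower triangular and $J_{j1}=0$ for $j>1$. Then $B$ is a multiple of $G$ plus a linear function on that set.*

*Proof.* Put $\mu=J_{11}$ and $E=J-\mu I$. The Hessian of $B$ in the coordinates $P$ is $JA$, so $EA$ is symmetric. The first column of $E$ vanishes.

Suppose its first $m$ columns vanish, where $m\le K-2$. Since $E$ is lower triangular, its $m$th row vanishes. So does the $m$th row of $EA$, and by symmetry its $m$th column. Hence, for every $j$,
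$$0=(EA)_{jm}=E_{j,m+1}A_{m+1,m}.$$
The last factor is smooth and nowhere zero, so column $m+1$ vanishes. By induction, $J=\mu I$.

For each $m$, choose $j\ne m$, which is possible because $K\ge3$. Then
$$\partial_{s_m}\mu=\partial_{s_m}\partial_{s_j}g_j=\partial_{s_j}J_{jm}=0.$$
Thus $\mu$ is constant, and so is every $g_j-\mu s_j$. It follows that $B+\mu G$ is affine, which on the simplex is the same as linear. ∎

*Proof of Theorem 2.* Assume (1) of the theorem. By Lemmas 9–11 and relabeling, on each chamber $\sigma$ the function $B$ equals $c_\sigma G$ plus a linear function. Concavity gives $c_\sigma\ge0$.

Adjacent chambers share a wall of dimension $K-2\ge1$. By continuity, $(c_\sigma-c_{\sigma'})G$ is affine on that wall, so strict concavity forces $c_\sigma=c_{\sigma'}$. Hence there is a common constant $c$.

The function $\rho=B-cG$ is continuous and linear on each chamber. The uniform distribution $\bar p$ lies in the closure of every chamber, and $G$ has zero derivative there along the simplex. Therefore
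$$\rho(p)-\rho(\bar p)=\lim_{t\downarrow0}\frac{B(\bar p+t(p-\bar p))-B(\bar p)}t.$$
The right side is concave in $p$. By the characterization in [3], $\rho=\rho_F$ for a supermodular $F$. This proves statement 3.

Assume statement 3. Since $G$ is differentiable, $L_B=cL_G+L_{\rho_F}$. The projection protects $G$ by (5). It also protects $\rho_F$, because an order that sorts $p$ still sorts its projection and so remains optimal. This proves statement 2. Finally, statement 2 implies statement 1 with $R=\Pi^G$. ∎

*Proof of Theorem 1.* The first part is Theorem 2 with $G=H$.

For the second part, take $p$ in the convex set $\mathcal O\cap\{p_1>1-\varepsilon\}$. The cap argument of Lemma 10 for $m=1$ can use $b_*$ arbitrarily close to $p_1$, so it needs only caps above $1-\varepsilon$. The floor argument has $m\ge2$ and needs only floors below $p_m\le p_2<\varepsilon$. Lemma 11 therefore applies on this set. ∎

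### A.3 Proof of Proposition 3

If $q\in C_{0,b}$, then $q_m\le b$ and $T_m(q)\ge1-(m-1)b$. If $q\in C_{a,1}$, the reverse inequalities hold with $a$ in place of $b$. For any order of the labels, this gives
$$q_m\le\beta_mT_m(q)\ \text{ on }C_{0,b},\qquad q_m\ge\alpha_mT_m(q)\ \text{ on }C_{a,1}.\tag{11}$$

Let $p$ be decreasing and $r=\mathrm{PB}_{0,b}(p)$. Then $r_i$ is proportional to $\min\{p_i,t\}$ for some $t>0$.

- If $p_m\le t$, then $h_m(r)=h_m(p)$, and this is at most $\beta_m$ by (11).
- If $p_m>t$, the first $m$ coordinates of $r$ equal $b$, so $h_m(r)=\beta_m$. Moreover, $r_i/r_m\ge p_i/p_m$ for $i\ge m$, so $h_m(r)\le h_m(p)$.

This proves the cap formula. For increasing $p$ and floors, $r_i$ is proportional to $\max\{p_i,t\}$, and the inequalities reverse. ∎

### A.4 Proof of Theorem 4

The following lemma gives sufficiency for both Theorems 4 and 5.

**Lemma 12.** *Let $0\le U_m\le V_m$ be linear forms on $\Delta$, with $V_m>0$ on $\Delta^\circ$ and $z_m=U_m/V_m$ nonconstant. Suppose that, on a chamber,*
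$$B=\sum_mV_m\phi_m(z_m),$$
*where $\phi_m$ is concave on the open interval $I_m$ of values of $z_m$ there. Suppose that $R_C$ maps the chamber into its closure and that, for some constants $\zeta_m$,*
$$z_m(R_C(p))=\min\{z_m(p),\zeta_m\}\in I_m,\qquad U_m\le\zeta_mV_m\ \text{ on }C.$$
*Then (1) holds almost everywhere in the chamber. The same is true with $\max$ and $\ge$ in the last display.*

*Proof.* For almost every $p$, each $\phi_m$ has a unique supporting line $\ell_m$ at $z_m(p)$. Differentiation gives
$$L_B(q,p)=\sum_mV_m(q)\,\ell_m(z_m(q)),$$
where terms with $V_m(q)=0$ are zero.

Approach $r=R_C(p)$ by such points and pass to a subsequence. We obtain $v\in\partial B(r)$ such that $q^\top v$ is given by the same formula, with supporting lines $\tilde\ell_m$ at $z_m(r)$.

If $z_m(r)=z_m(p)$, then $\tilde\ell_m=\ell_m$. Otherwise, $z_m(q)\le z_m(r)<z_m(p)$ for $q\in C$. The line $\tilde\ell_m$ is no higher than $\ell_m$ at $z_m(r)$ and has no smaller slope, so it is no higher at $z_m(q)$. Summing gives $q^\top v\le L_B(q,p)$. For the other version, replace $U_m$ by $V_m-U_m$. ∎

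**Sufficiency.** Apply Lemma 12 with $z_m=h_m$, using Proposition 3 and (11). On a decreasing chamber, $I_m=(1/(K-m+1),1)$ and $\beta_m>1/(K-m+1)$. On an increasing chamber, $I_m=(0,1/(K-m+1))$ and $\alpha_m<1/(K-m+1)$. The clipped coordinates therefore remain in $I_m$.

**Necessity.** We treat caps; floors follow by reversing the order. Extend $B$ homogeneously of degree one to positive vectors $x$. For $G=H$, we have $s_m=\log(x_m/x_{m+1})$, so Lemma 10 gives
$$\partial_i(\partial_j-\partial_{j+1})B=0\qquad(i<j<K).\tag{12}$$
We show by induction on $K$ that a continuous homogeneous function on $\{x_1\ge\dots\ge x_K>0\}$ satisfying (12) in the interior has the form (2). For two variables, this is homogeneity.

Write $x=(x_1,y)$, and let $\bar y$ be the constant vector with the same sum as $y$. The vector $(0,y-\bar y)$ is a combination of the $w_j$ with $j\ge2$. By (12), convexity of the domain, and continuity,
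$$\tilde B(y)=B(x_1,y)-B(x_1,\bar y)$$
does not depend on $x_1$.

The term $B(x_1,\bar y)$ is a homogeneous function of $x_1$ and $T_2$, so it equals $T_1\phi_1(h_1)$ for some $\phi_1$. It is annihilated by $\partial_j-\partial_{j+1}$ for $j\ge2$. Thus $\tilde B$ satisfies (12) in the remaining variables, which completes the induction.

Finally, varying only $h_m$ moves $p$ affinely along a line. On that line, $T_m$ is constant and all other terms of (2) are affine. Hence $\phi_m$ is concave. ∎

### A.5 Proof of Theorem 5

**Feasibility.** The sequences $P_m(p)$ and $\gamma_m$ are concave in $m$, start at $0$, and end at $1$. Their minimum has the same properties. Thus $r_1\ge\dots\ge r_K$ and $\sum_mr_m=1$. Also, $r_1\le b$ and $r_K\ge\max\{p_K,a\}$. Hence $r\in C_{a,b}\cap\Delta^\circ$.

**Sufficiency.** In the order of the chamber, apply Lemma 12 with $U_m(q)=\sum_{i\le m}q_i$, $V_m(q)=\sum_iq_i$, and $\zeta_m=\gamma_m$. Here $I_m=(m/K,1)$ and $\gamma_m>m/K$.

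**Necessity.** With the order of $\mathcal O$ fixed, the formula for CB is continuous on $\overline{\mathcal O}\cap\Delta^\circ$. By Lemma 7, it satisfies (1) for every $p$ in this set and every $q\in C\cap\overline{\mathcal O}$.

Fix $p\in\mathcal O$ and $m<j<K$, and choose
$$\frac{P_{m+1}(p)}{m+1}<b_*<\frac{P_m(p)}m.$$
Let $r(b)$ have partial sums $\min\{P_i(p),ib\}$, with $b$ decreasing from $p_1$ to $b_*$. This path is piecewise linear, and the formula for CB with cap $b'\le b$ sends $r(b)$ to $r(b')$. Along it, $r_m>r_{m+1}>\dots>r_K>0$. Hence $r(b)\pm\eta w_j\in C_{0,b}\cap\overline{\mathcal O}$ for some $\eta>0$, and Lemma 8 gives (10).

For all nearby $p$, the endpoint lies in $\{r_1=\dots=r_m=b_*\}$ and retains the coordinates $P_{m+1},\dots,P_{K-1}$. As in Lemma 10, it follows that
$$\frac{\partial^2B}{\partial P_m\,\partial P_j}=0.$$
All mixed derivatives therefore vanish on the convex set $\mathcal O$, so $B$ is a sum of univariate functions of the $P_m$. Restricting to coordinate lines shows that each is concave.

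**Uniqueness.** Suppose that $R$ protects all $B_{m,t}$. Fix a box $C$, and take $p$ without ties and outside the exceptional sets for all $m$ and all rational $t$. Put $r=R_C(p)$, and let $S$ be the top-$m$ set of $p$.

- Suppose $P_m(r)<t<\min\{P_m(p),\gamma_m\}$. The user predicts $S$ at $p$ and abstains at $r$. For $q\in C$ with $q(S)=\gamma_m$, the loss rises from $1-\gamma_m$ to $1-t$.
- Suppose $P_m(p)<t<P_m(r)$. The user abstains at $p$ and predicts a set at $r$. For uniform $q$, the loss rises from $1-t$ to $1-m/K$.

Both cases are excluded for rational $t$. Since $P_m(r)\le\gamma_m$, we obtain $P_m(r)=\min\{P_m(p),\gamma_m\}$.

Finally, take $t=0$ and $q\in C$ in the chamber of $p$. Then $S$ is the unique best set under $q$, so protection forces $S$ to be a top-$m$ set of $r$. Hence $r(S)=\min\{P_m(p),\gamma_m\}$ for every $m$, which is the definition of CB. ∎

### A.6 Proof of Proposition 6

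After CB, the top-$m$ confidence is $\min\{\hat P_m,\gamma_m\}$, and $Z_m$ is unchanged. The contribution of $\{\hat P_m<\gamma_m\}$ to the calibration error is therefore unchanged.

On $\mathcal E=\{\hat P_m\ge\gamma_m\}$, we have $Q_m\le\gamma_m\le\hat P_m$. Before CB, this event contributes $\mathbb E[(\hat P_m-Q_m)\mathbf1_{\mathcal E}]$. After CB, it is a single level set of the confidence and contributes
$$\bigl|\mathbb E[(\gamma_m-Z_m)\mathbf1_{\mathcal E}]\bigr|=\mathbb E[(\gamma_m-Q_m)\mathbf1_{\mathcal E}].$$
The difference is $\mathbb E(\hat P_m-\gamma_m)_+$.

If the bounds are valid, then $\mathbb E[Z_m\mid f(X)]\le\gamma_m$, so $Q_m\le\gamma_m$ for every $m$. ∎
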